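# Approximate message passing from random initialization on a network: a mixing criterion and frozen domains in $\mathbb Z_2$ synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate message passing (AMP) is known to solve $\mathbb Z_2$ synchronization from a random start when all pairs of labels are measured equally well. We study the same algorithm, applied site by site, on a network. There are $N\le n^{1/100}$ sites with $n$ labels each, and a symmetric stochastic matrix $P$ distributes a fixed signal strength $\lambda>1$ over pairs of sites. If the random walk $P$ mixes in $\chi^2$ distance within $\log(nN)/(2\log\lambda)$ steps, then AMP reaches the accuracy it has in the homogeneous model. On vertex-transitive networks that satisfy an explicit pinning condition, this criterion is also necessary for success within $n^{1/100}$ iterations. When the $\chi^2$ distance diverges on such a network, the correlation with the truth is $o(1)$ throughout these iterations, although spectrally initialized AMP succeeds whenever the spectral gap is at least $n^{-1/10}$. Pinning holds for every $\lambda>1$ once the coupling between sites is a small enough constant. Consequently, there are expanders on which *raising* $\lambda$ past an explicit threshold makes random initialization fail. For lazy walks on tori of side at least of order $\sqrt{\log n}$, and without the pinning condition, we show that AMP first recovers the labels up to a random sign pattern. At scale $\sqrt{\log n}$, this pattern converges to the sign of a Bargmann–Fock Gaussian field.

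## 1 Introduction

In $\mathbb Z_2$ synchronization, one estimates a vector $v\in\{\pm1\}^n$ from
$$M=\frac{\lambda}{n}vv^\top+G,\tag{1}$$
where $G$ is drawn from the Gaussian orthogonal ensemble (GOE), with variance $1/n$ off the diagonal and $2/n$ on it. Nontrivial estimation is possible exactly when $\lambda>1$, and AMP then attains the Bayes-optimal accuracy (Deshpande et al., 2017). Most guarantees start AMP from an informative point, usually the leading eigenvector of $M$ (Montanari and Venkataramanan, 2021; Celentano et al., 2023; Li and Wei, 2022).

Li, Fan and Wei (2023) asked whether this spectral step is needed. For model (1) with $1<\lambda\le1.2$, they proved that it is not: AMP amplifies the correlation of order $n^{-1/2}$ carried by a random vector, and ends up as accurate as its spectrally initialized version. Chen, Shen and Xu (2026) reached the same conclusion for phase retrieval.

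In both models, a single number describes the progress of the algorithm. In many synchronization problems, however, the measurements are concentrated on pairs that are close in some network (Chen et al., 2016; Abbe et al., 2018). AMP extends to such inhomogeneous models (Javanmard and Montanari, 2013; Behne and Reeves, 2022; Pak et al., 2023). These analyses keep the numbers of blocks and of iterations fixed, so they do not describe the escape from a random start.

### 1.1 This paper: randomly initialized AMP on a network

Let $P$ be a symmetric stochastic matrix indexed by $N$ *sites*. Site $a$ carries labels $v_a\in\{\pm1\}^n$. We observe the symmetric block matrix
$$M_{ab}=\frac{\lambda P_{ab}}{n}v_av_b^\top+\sqrt{P_{ab}}\,G_{ab},\qquad a,b\in[N].\tag{2}$$
The blocks $G_{ab}$, $a\le b$, are independent, and $G_{ba}=G_{ab}^\top$. Diagonal blocks are GOE, and the others have i.i.d. $\mathcal N(0,1/n)$ entries. Every label therefore receives the same total signal-to-noise ratio $\lambda^2$ as in (1). We call $P$ *transitive* if the permutations preserving it act transitively on the sites.

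**The AMP algorithm.** On $\mathbb R^n$ we write $\langle x\rangle=\frac1n\sum_ix_i$, $\langle x,y\rangle=\frac1nx^\top y$ and $\|x\|^2=\langle x,x\rangle$. Let $\psi_\pi(y)=\tanh(\pi y)/\pi$ and $\psi_0(y)=y$. Each site uses the denoiser of Li, Fan and Wei (2023):
$$\eta_{t,a}(y)=\frac{\psi_{\pi_{t,a}}(y)}{\|\psi_{\pi_{t,a}}(x_{t,a})\|},\qquad \pi_{t,a}^2=\max\{\|x_{t,a}\|^2-1,\ 1/n\}.\tag{3}$$
With $m_{t,a}=\eta_{t,a}(x_{t,a})$ and $\omega_{t,a}=\langle\eta_{t,a}'(x_{t,a})\rangle$, the update is
$$x_{t+1,a}=\sum_bM_{ab}m_{t,b}-(P\omega_t)_a\,m_{t-1,a}.\tag{4}$$
For $N=1$ this is their algorithm, up to scaling. The local and global correlations with the truth are
$$\mu_{t,a}=\langle v_a,m_{t,a}\rangle,\qquad R_t=\Big|\frac1N\sum_a\mu_{t,a}\Big|.$$

**Random initialization.** The random start is $x_0\sim\mathcal N(0,I_{nN})$, independent of $M$, with $m_{-1}=0$. Since the model is invariant under $v\mapsto-v$, different parts of the network may settle on opposite signs. This leads to our question:

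> *On which networks can a random start replace the spectral one, and what does AMP output when it cannot?*

### 1.2 Main contributions and technical challenges

The answer comes from comparing two times. One is the time AMP needs to amplify its initial correlation, and the other is the mixing time of $P$. Theorem 1 shows that fast mixing is always sufficient. It is also necessary on transitive networks that pin sign boundaries, whereas the spectral start needs only a polynomially small gap (Theorem 2). Theorem 3 identifies the limiting output on tori. Three difficulties arise.

- Proving failure requires following AMP long after its escape, including at sites where the signal is near zero and the error recursion does not contract. We propagate the error backward in time and show that it grows only polynomially.
- The sign pattern is created by fluctuations of size $n^{-1/2}$. We need their joint law over all sites, and anti-concentration alone does not provide it.
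- A site can linger near an unstable equilibrium, where tiny errors decide its sign. We use monotonicity in a suitable Gaussian direction to show that few sites do so.

Several ingredients have precedents. Our Gaussian coupling is a block version of that of Li and Wei (2022), which builds on Bolthausen (2014) and Bayati and Montanari (2011). For $N=1$, the noisy linear recursion for the signal is due to Li, Fan and Wei (2023). Chen, Shen and Xu (2026) also control the residual through Bolthausen's stability condition.

Gaussian sign patterns at a square-root-logarithmic scale appear in phase separation for Kac–Ising dynamics (De Masi et al., 1996) and for the Allen–Cahn equation (Hairer et al., 2023). Pinning of lattice fronts goes back at least to Keener (1987), and our slow-motion estimate adapts the energy method of Bronsard and Kohn (1990) and Grant (1995). It is also known that synchronization problems on graphs can have spurious local optima (Ling et al., 2019). Our results determine when randomly initialized AMP, on noisy data, is actually trapped.

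### 1.3 Notation

Throughout, $\lambda>1$ is fixed, $n\to\infty$, and $N\le n^{1/100}$. Both $N$ and $P$ may depend on $n$. Constants $c,C>0$ may depend on $\lambda$ and other fixed parameters, and $A\lesssim B$ means $A\le CB$. Scalar functions act entrywise, and $Z\sim\mathcal N(0,1)$. For $u\in\mathbb R^N$, we write $\bar u=\frac1N\sum_au_a$, $|u|_1=\frac1N\sum_a|u_a|$, $|u|_2^2=\frac1N\sum_au_a^2$ and $|u|_\infty=\max_a|u_a|$. Scalars are identified with constant vectors. Finally,
$$Q=n^{1/100},\qquad\delta=Q^5n^{-1/2},\qquad\varepsilon=Q^8n^{-1/2}=n^{-0.42}.$$

## 2 Main results

Define
$$F(s)=\mathbb E\tanh(s+\sqrt sZ),\qquad\Theta(y)=\operatorname{sign}(y)\sqrt{F(y^2)},\qquad S(y)=\lambda\Theta(y).$$
The map $S$ has a unique positive fixed point $\alpha^\star$. Our benchmark is $\mu^\star=\Theta(\alpha^\star)$, which is the Bayes-optimal correlation in model (1). Set
$$t_\star=\Big\lceil\frac{\log(nN)}{2\log\lambda}\Big\rceil,\qquad\chi_n=\operatorname{tr}(P^{2t_\star})-1.\tag{5}$$
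Thus $\chi_n$ is the $\chi^2$ distance between $P^{t_\star}(a,\cdot)$ and the uniform law, averaged over $a$.

**Definition 1 (Pinning).** Let $p\in(1/2,1)$ and $H(y)=\lambda(p\Theta(y)-(1-p))$. The pair $(\lambda,p)$ is *pinned* if there are $0<\theta<\theta'$ such that
$$\lambda p\,\Theta'>1\ \text{ on }[0,\theta],\qquad H(y)>y\ \text{ on }[\theta,\theta'],\qquad\lambda\Theta'<1\ \text{ on }[\theta',\infty).\tag{6}$$
The network is pinned if $\min_aP_{aa}\ge p$ for a fixed $p$ such that $(\lambda,p)$ is pinned.

By Lemma 2 below, pinning holds for every $\lambda>1$ when $p$ is close enough to $1$. It also holds for every $p>1/2$ when $\lambda$ is large enough. The coupling $1-p$ does not have to vanish with $n$.

**Theorem 1.** *Fix $\lambda>1$, let $N\le n^{1/100}$, and run AMP (3)–(4) from the random start.*

- **(No early recovery)** *For every $P$ and $s\ge0$, $\ \mathbb E\max_{t\le t_\star-s}R_t\le C\lambda^{-s}+o(1)$.*
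- **(Fast mixing)** *If $\chi_n\to0$, then $\ \lim_{s\to\infty}\limsup_{n}\mathbb E|R_{t_\star+s}-\mu^\star|=0$.*
- **(Slow mixing)** *If $P$ is transitive and pinned, and $\chi_n\to\infty$, then $\max_{t\le n^{1/100}}R_t\to0$ in probability.*
- **(Sharpness)** *If $P$ is transitive and pinned, and $\liminf\chi_n>0$, then for some $c>0$ and all large $n$,*
$$\mathbb P\Big(\max_{t\le n^{1/100}}R_t\le\mu^\star-c\Big)\ge c.$$

*In particular, on a transitive pinned network, $R_{t_n}\to\mu^\star$ in probability for some sequence $t_n\le n^{1/100}$ if and only if $\chi_n\to0$.*

**Comparison with spectral initialization.** Let $\hat v$ be the leading eigenvector of $M$, scaled to Euclidean length $\sqrt{nN}$. Let $\operatorname{gap}(P)$ be one minus the second largest eigenvalue of $P$.

**Theorem 2.** *Fix $\lambda>1$ and let $N\le n^{1/100}$. Suppose that $P$ is transitive and $\operatorname{gap}(P)\ge n^{-1/10}$. Run (3)–(4) from $x_0=\lambda\hat v$ and $m_{-1}=\hat v$. For every fixed $t$, $R_t$ converges in probability to $\Theta(S^t(\sqrt{\lambda^2-1}))$, where $S^t$ is the $t$-th iterate of $S$. This limit tends to $\mu^\star$ as $t\to\infty$.*

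The proof shows that $M$ has a top eigengap of order at least $\operatorname{gap}(P)$. On an expander, $O(\log n)$ shifted power iterations therefore compute $\hat v$ to polynomial accuracy. Even there, the random start can fail, and it does so when the signal is strong.

**Corollary 1.** *Fix $p\in(1/2,1)$ and $\nu\in(0,1/100)$, and let $N=n^{\nu+o(1)}$. Let $P=pI+(1-p)P_0$, where either*

- *$P_0=\mathbf 1\mathbf 1^\top/N$, in which case set $\rho=p$; or*
- *$P_0$ is the simple random walk on a connected vertex-transitive Ramanujan graph of fixed degree $k\ge3$, in which case set $\rho=p+2(1-p)\sqrt{k-1}/k$.*

*Let $\lambda_c=\rho^{-(1+\nu)/\nu}$, and suppose that $\nu$ is small enough in terms of $p$ and $\rho$. For $1<\lambda<\lambda_c$, randomly initialized AMP attains correlation $\mu^\star-o(1)$ in $O(\log n)$ iterations. For $\lambda>\lambda_c$, its correlation is $o(1)$ for all $t\le n^{1/100}$. Both statements hold with probability tending to one. Theorem 2 applies for every $\lambda>1$.*

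Such Ramanujan graphs were constructed by Lubotzky et al. (1988).

**Domains on the torus.** Define the *escape time*
$$\varsigma=\min\{t:V_t\ge1\},\qquad V_t=\frac{\lambda^{2t}\operatorname{tr}(P^{2t})}{nN}.\tag{7}$$
Now let $P$ be the nearest-neighbour walk on $(\mathbb Z/L\mathbb Z)^d$ with holding probability $p\in[1/2,1)$, where $d$ and $p$ are fixed. Put
$$r_n=\sqrt{\frac{(1-p)\log n}{d\log\lambda}}.$$
If $L=o(r_n)$, then $\chi_n\le\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-ct_\star|k|^2/L^2}\to0$, and AMP succeeds.

For larger tori, let $X_\infty$ be the Bargmann–Fock field, the centered stationary Gaussian field on $\mathbb R^d$ with covariance $e^{-|y|^2/2}$. Let $X_\ell$ be its periodic version, with covariance $\sum_{k\in\mathbb Z^d}e^{-|y+\ell k|^2/2}$.

**Theorem 3.** *Fix $\lambda>1$, and suppose that $L^d\le n^{1/100}$ and $L/r_n\to\ell\in(0,\infty]$. Let $s_n\to\infty$, and let $T_n\ge\varsigma+s_n$ satisfy one of the following:*

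*(a) $T_n=\varsigma+o(\sqrt{\log n})$;*

*(b) $d=1$ and $\log T_n=o(\sqrt{\log n})$;*

*(c) $(\lambda,p)$ is pinned and $T_n\le n^{1/100}$.*

*Then there are random signs $(\sigma_a)$ such that randomly initialized AMP satisfies the following.*

- **(Local recovery)** *Uniformly in $a$, $\ \mathbb E\max_{\varsigma+s_n\le t\le T_n}|\mu_{t,a}-\mu^\star\sigma_a|\to0$.*
- **(Sign pattern)** *The field $y\mapsto\sigma_{\lfloor r_ny\rfloor}$ converges to $\operatorname{sign}X_\ell$ in finite-dimensional distributions.*
- **(Global correlation)** *If $\ell=\infty$, then $\max_{t\le T_n}R_t\to0$ in probability. If $\ell<\infty$ and $\varsigma+s_n\le t_n\le T_n$, then*
$$R_{t_n}\ \xrightarrow{\ d\ }\ \mu^\star\,\Big|\ell^{-d}\int_{[0,\ell]^d}\operatorname{sign}X_\ell(y)\,dy\Big|.$$

Case (b) needs no pinning. On a cycle of length $L\asymp\log n$, for example, the random start fails for every $\lambda>1$ during any polylogarithmic number of iterations, while $O(\log^3n)$ power iterations provide a successful start.

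**Gaussian approximation.** All three theorems rest on a finite-sample description of the iterates. Put $\alpha_0=0$ and $\alpha_{t+1}=\lambda P\mu_t\in\mathbb R^N$.

**Theorem 4.** *Fix $\lambda>1$ and let $N\le n^{1/100}$. For every $P$, randomly initialized AMP satisfies the following with probability $1-O(n^{-10})$.*

- **(Decomposition and error bound)** *For all $t\le Q$ and all $a$,*
$$x_{t,a}=\alpha_{t,a}v_a+h_{t,a}+\xi_{t,a},\qquad\|\xi_{t,a}\|\le\varepsilon,\qquad\mu_{t,a}=\Theta(\alpha_{t,a})+O(\varepsilon).\tag{8}$$
*Here $h_{t,a}$ is a combination of independent standard Gaussian vectors whose random coefficients form a unit vector.*
- **(Stochastic state evolution)** *There are i.i.d. $\zeta_t\sim\mathcal N(0,I_N)$ such that the solution of*
$$u_{t+1}=\lambda P\big(\Theta(u_t)+n^{-1/2}\zeta_t\big),\qquad u_0=0,\tag{9}$$
*obeys $|\alpha_t-u_t|_\infty\le n^{-1/10}$ for all $t\le4t_\star/3$.*

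## 3 Proof of Theorems 1, 3 and 4

The denoisers are odd, and the laws of the noise and of $x_0$ are invariant under sign changes of coordinates. We may therefore assume that all labels equal $1$.

### 3.1 Preliminaries

The four lemmas in this subsection are proved in Appendix A.

**Properties of $\Theta$.** We use the standard identities (Deshpande et al., 2017; Guo et al., 2011)
$$F(s)=\mathbb E\tanh^2(s+\sqrt sZ),\qquad F'(s)=\mathbb E\operatorname{sech}^4(s+\sqrt sZ).\tag{10}$$

**Lemma 1.** *(a) The function $\Theta$ is odd and $C^1$, with $0<\Theta'\le1=\Theta'(0)$ and $\Theta(\infty)=1$. Moreover, $|\Theta(y)-y|\le y^2$, and $\Theta'(y)<\Theta(y)/y$ for $y>0$. In particular, $\Theta(y)/y$ is decreasing on $(0,\infty)$ and $S'(\alpha^\star)<1$.*

*(b) There is $q\in(0,1)$ such that, for every $\gamma>0$, we have $|S^{j+k}(y)-\alpha^\star|\le C_\gamma q^k$ whenever $j\ge0$, $k\ge1$ and $y\ge\gamma\lambda^{-j}$.*

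**Lemma 2.** *Given $\lambda>1$, the pair $(\lambda,p)$ is pinned for all $p$ close enough to $1$. Given $p>1/2$, it is pinned for all large enough $\lambda$.*

**Gaussian coupling.** Let $z_{0,a},z_{1,a},\dots$ be the Gram–Schmidt orthonormalization of $m_{0,a},m_{1,a},\dots$. If a new vector lies in the current span, take any orthogonal unit vector determined by the past. Put $\mathcal U_{t,a}=\operatorname{span}(z_{0,a},\dots,z_{t,a})$.

**Lemma 3.** *On an enlarged probability space, there are i.i.d. vectors $\phi_k^{ab}\sim\mathcal N(0,I_n)$, indexed by $k\le Q$ and ordered pairs $(a,b)$ and independent of $x_0$, with the following property. Let $\Phi^{ab}w=\sum_k\langle z_{k,b},w\rangle\phi_k^{ab}$. Then $G_{ab}-\Phi^{ab}$ maps $\mathcal U_{t,b}$ into $\mathcal U_{t,a}$. With probability $1-O(n^{-10})$, for all $t\le Q$, $w\in\mathcal U_{t,a}$ and $w'\in\mathcal U_{t,b}$,*
$$\big|\langle w,(G_{ab}-\Phi^{ab})w'\rangle-\langle\Phi^{ba}w,w'\rangle\big|\le Q^2n^{-1/2}\|w\|\|w'\|.$$

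**Concentration.** Fix a site $a$. Let $\Gamma_i$ collect the $i$-th entries of $x_{0,a}$ and of all the $\phi_k^{ab}$. The $\Gamma_i$ are i.i.d. standard Gaussian vectors of dimension at most $3Q^2$. Call a function of $\Gamma$ *elementary* if it is one of
$$1,\qquad\beta'\cdot\Gamma,\qquad\psi_\pi^{(r)}(\alpha+\beta\cdot\Gamma)\ \ (r=0,1,2),\qquad(\beta'\cdot\Gamma)\,\psi_\pi'(\alpha+\beta\cdot\Gamma),$$
where $\beta,\beta'$ lie in the Euclidean unit ball, $|\alpha|\le\lambda$ and $0\le\pi\le\lambda+1$. Let $\tilde\psi_\pi(y)=(\psi_\pi(y)-y)/\pi^2$.

**Lemma 4.** *With probability $1-O(n^{-10})$, the following holds at every site. All $\Gamma_i$ have Euclidean length at most $3Q$, and*
$$\Big|\frac1n\sum_i\Psi(\Gamma_i)-\mathbb E\Psi(\Gamma)\Big|\le\delta$$
*simultaneously for all products $\Psi$ of two elementary functions and all $\Psi=\tilde\psi_\pi(\alpha+\beta\cdot\Gamma)$.*

Since this bound is uniform, the parameters may depend on the data. In Section 3.2, expectations are taken over fresh Gaussian variables with these parameters frozen.

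### 3.2 Non-asymptotic analysis of the iterates (Proof of Theorem 4)

We work on the events of Lemmas 3 and 4. For a family $w=(w_a)$, put $(\Phi w)_a=\sum_b\sqrt{P_{ab}}\,\Phi^{ab}w_b$. Define
$$h_0=x_0,\qquad h_{t+1}=\Phi m_t,\qquad\hat x_{t,a}=\alpha_{t,a}v_a+h_{t,a},\qquad\xi_t=x_t-\hat x_t.$$
Since $\|m_{t,a}\|=1$, we have $|\alpha_t|_\infty\le\lambda$, and the entries of $h_{t,a}$ are $\beta_{t,a}\cdot\Gamma_i$ for a unit vector $\beta_{t,a}$. By (4), $\xi_0=0$ and
$$\xi_{t+1,a}=\sum_b\sqrt{P_{ab}}\,(G_{ab}-\Phi^{ab})m_{t,b}-(P\omega_t)_am_{t-1,a}\ \in\ \mathcal U_{t,a}.\tag{11}$$

#### 3.2.1 Controlling $\xi_t$ (Proof of (8))

Assume inductively that $\|\xi_{s,a}\|\le\varepsilon$ for all $s\le t$ and all $a$. We first record the consequences at one such pair $(s,a)$, dropping the indices.

Lemma 4 gives $\|x\|^2=1+\alpha^2+O(\varepsilon)$, so $\pi^2=\alpha^2+O(\varepsilon)$. The derivatives of $\psi_\pi(y)$ and $\psi'_\pi(y)$ with respect to $\pi^2$ are $O(|y|^3)$ and $O(y^2)$. In Gaussian expectations we may thus replace $\pi$ by $|\alpha|$ at a cost of $O(\varepsilon)$. Reading $\Theta(\alpha)/\alpha$ as $1$ at $\alpha=0$, we obtain from (10) and Lemma 1 that
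$$\|\psi_\pi(x)\|=\frac{\Theta(\alpha)}{\alpha}+O(\varepsilon),\qquad\mu=\Theta(\alpha)+O(\varepsilon),\tag{12}$$
$$\mathbb E\,\eta'(\alpha+Z)^2=\frac{\alpha\Theta'(\alpha)}{\Theta(\alpha)}+O(\varepsilon)\le1+C\varepsilon.\tag{13}$$
By (12), the first three derivatives of $\eta$ are bounded.

**One backward step.** Let $s\le t$, and take test vectors $w_a\in\mathcal U_{s,a}$. Put
$$\|w\|_*^2=\sum_a\|w_a\|^2,\qquad\nu_b^2=\sum_aP_{ab}\|w_a\|^2,\qquad c_{j,b}=\sum_aP_{ab}\langle w_a,m_{j-1,a}\rangle.$$
Then $\sum_b\nu_b^2=\|w\|_*^2$ and $|c_{j,b}|\le\nu_b$. The coefficient vector of $(\Phi w)_b$ has length $\nu_b$, and its inner product with $\beta_{j,b}$ is $c_{j,b}$. By (11) and Lemma 3,
$$\sum_a\langle w_a,\xi_{s+1,a}\rangle=\sum_b\Big[\langle(\Phi w)_b,\eta_{s,b}(x_{s,b})\rangle-c_{s,b}\langle\eta_{s,b}'(x_{s,b})\rangle\Big]+O(\delta)\|w\|_*.$$

Expand each bracket around $\hat x_{s,b}$. Its value at $\hat x_{s,b}$ is $O(\delta\nu_b)$, by Lemma 4 and Gaussian integration by parts. The entries of $(\Phi w)_b$ are at most $3Q\nu_b$ in absolute value, so the second-order remainder is $O(Q\varepsilon^2\nu_b)=O(\delta\nu_b)$. Hence
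$$\sum_a\langle w_a,\xi_{s+1,a}\rangle=\sum_b\langle\tilde w_b,\xi_{s,b}\rangle+O(\sqrt N\delta)\|w\|_*,\tag{14}$$
where, with products taken entrywise,
$$\tilde w_b=(\Phi w)_b\,\eta'_{s,b}(\hat x_{s,b})-c_{s,b}\,\eta''_{s,b}(\hat x_{s,b}).$$

Let $Y,Z_0,\dots,Z_s$ be the Gaussian variables with the coefficient vectors of $(\Phi w)_b,h_{0,b},\dots,h_{s,b}$. Write $\eta_j$ for $\eta_{j,b}(\alpha_{j,b}+Z_j)$, and similarly for its derivatives. Integration by parts gives
$$\mathbb E(Y\eta_s'-c_{s,b}\eta_s'')^2=\nu_b^2\,\mathbb E(\eta_s')^2+c_{s,b}^2\,\mathbb E(\eta_s'')^2,$$
$$\mathbb E\big[(Y\eta_s'-c_{s,b}\eta_s'')\eta_j\big]=c_{j,b}\,\mathbb E[\eta_s'\eta_j'].$$
By Lemma 4, (13) and Cauchy–Schwarz, it follows that for $j<s$,
$$\|\tilde w_b\|^2\le(1+C\varepsilon)\nu_b^2+Cc_{s,b}^2,\qquad|\langle\tilde w_b,m_{j,b}\rangle|\le|c_{j,b}|+C\varepsilon\nu_b.\tag{15}$$

**Iterating.** Start from $w^{(t)}$ with $w_a^{(t)}\in\mathcal U_{t,a}$ and $\|w^{(t)}\|_*=1$. Given $w=w^{(s)}$, let $w_b^{(s-1)}$ be the projection of $\tilde w_b$ onto $\mathcal U_{s-1,b}$. This projection preserves inner products with $\xi_{s,b}$ and with $m_{j,b}$ for $j<s$. Define
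$$B_s^2=\max_{j\le s}\sum_a\langle w_a^{(s)},m_{j,a}\rangle^2.$$
Since $P$ is a Euclidean contraction, $\sum_bc_{j,b}^2\le B_s^2$ for $j\le s$. Summing (15) over sites gives
$$\|w^{(s-1)}\|_*^2\le(1+C\varepsilon)\|w^{(s)}\|_*^2+CB_s^2,\qquad B_{s-1}\le B_s+C\varepsilon\|w^{(s)}\|_*.$$
We have $B_t\le1$ and $\varepsilon Q^{3/2}\to0$. Backward induction therefore yields $B_s\le2$ and $\|w^{(s)}\|_*^2\le CQ$ for all $s\le t$.

Summing (14) over $s$ and maximizing over $w^{(t)}$, we obtain
$$\|\xi_{t+1}\|_*\le CQ^{3/2}\sqrt N\delta\le\varepsilon.$$
This closes the induction and proves (8). Since $S'(\alpha^\star)<1$, it also follows that
$$|\alpha_{t+1}-\lambda P\Theta(\alpha_t)|_\infty\le C\varepsilon,\qquad|\alpha_t|_\infty\le\alpha^\star+C\varepsilon\qquad(t\le Q).\tag{16}$$

**Remark 1.** The proof of the bound on $\xi_t$ also applies if $x_0=\alpha_0v+h_0$, with $|\alpha_0|\le\lambda$ and $h_0$ standard Gaussian. It applies as well if $\pi_{t,a}$ is replaced by $0$ at some deterministic times. At those times $\mathbb E(\eta')^2\le1+C\varepsilon$ still holds, and $\mu=\alpha/\sqrt{1+\alpha^2}+O(\varepsilon)$.

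#### 3.2.2 Evolution of $\alpha_t$ near zero (Proof of the stochastic state evolution)

Define $\zeta_{0,a}=\sqrt n\langle x_{0,a}\rangle$ and $\zeta_{t,a}=\sqrt n\sum_b\sqrt{P_{ab}}\langle\phi_{t-1}^{ab}\rangle$ for $t\ge1$. These variables are i.i.d. standard Gaussian. Put $\varepsilon_t=\lambda^t\varepsilon$. We claim that for $t\le4t_\star/3$,
$$\mu_{t,a}=\Theta(\alpha_{t,a})+n^{-1/2}\zeta_{t,a}+O(Q\varepsilon\varepsilon_t).\tag{17}$$
Since $\Theta$ is $1$-Lipschitz, the claim gives
$$|\alpha_t-u_t|_\infty\lesssim tQ\varepsilon^2\lambda^t\lesssim n^{-0.83}(nN)^{2/3}\log n=o(n^{-1/10}),$$
as required.

If $\varepsilon_t\ge1/Q$, then (17) follows from (8), because $|\zeta_{t,a}|\le\sqrt n\delta$. So assume $\varepsilon_t<1/Q$. Iterating (8) shows that $|\alpha_s|_\infty+|\mu_s|_\infty\lesssim\varepsilon_t$ for $s\le t$. Therefore $\pi_{s,a}^2\lesssim\varepsilon_t$, and $\eta_{s,a}(\alpha_{s,a}+Z)-Z$ has $L^2$ norm $O(\varepsilon_t)$. For $j<s\le t$, Lemma 4 then gives
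$$\langle m_{j,a},m_{s,a}\rangle=\beta_{j,a}\cdot\beta_{s,a}+O(\varepsilon_t)=\sum_bP_{ab}\langle m_{j-1,b},m_{s-1,b}\rangle+O(\varepsilon_t).$$
These inner products are thus $O(t\varepsilon_t)$. As $t=O(\log n)$, the Gram matrix of $m_{0,a},\dots,m_{t,a}$ is at least $I/2$.

Two facts follow. The projection of $v_a$ onto $\mathcal U_{t-1,a}$ has norm $O(\sqrt t\,\varepsilon_t)$, so $\langle\xi_{t,a}\rangle=O(\sqrt t\,\varepsilon_t\varepsilon)$. Also $\|m_{t-1,b}-z_{t-1,b}\|\lesssim t^{3/2}\varepsilon_t$, so Lemma 4 gives $\langle h_{t,a}\rangle=n^{-1/2}\zeta_{t,a}+O(t^{3/2}\varepsilon_t\delta)$. Dropping indices again,
$$\langle x\rangle=\alpha+n^{-1/2}\zeta+O(Q\varepsilon\varepsilon_t).\tag{18}$$

For the nonlinear part, note that $|\psi'_\pi(y)-1|\le\pi^2y^2$. The entries of $\hat x$ and $\xi$ are at most $4Q$ and $Q^8$ in absolute value, so $\langle|\xi|(\hat x^2+\xi^2)\rangle\lesssim Q\varepsilon$. Hence
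$$\langle\psi_\pi(x)-x\rangle=\pi^2\langle\tilde\psi_\pi(\hat x)\rangle+O(\pi^2Q\varepsilon)=\mathbb E\psi_\pi(\alpha+Z)-\alpha+O(Q\varepsilon\varepsilon_t).\tag{19}$$
The derivative of $\mathbb E\psi_\pi(\alpha+Z)$ with respect to $\pi^2$ is odd and Lipschitz in $\alpha$. Replacing $\pi$ by $|\alpha|$ in this expectation therefore costs only $O(\varepsilon|\alpha|)$.

Now add (18) and (19), and divide by $\|\psi_\pi(x)\|=\Theta(\alpha)/\alpha+O(\varepsilon)=1+O(\varepsilon_t)$. This proves (17). ∎

### 3.3 Analysis of the stochastic state evolution (Proof of Theorem 1)

The map $u\mapsto\lambda P\Theta(u)$ is odd, preserves the coordinatewise order, and is $\lambda$-Lipschitz in $|\cdot|_1$. By Theorem 4, we may replace $R_t$ by $|\overline{\Theta(u_t)}|$ for $t\le4t_\star/3$, with error $o(1)$.

#### 3.3.1 The linear phase

Let $g_{t+1}=\lambda P(g_t+n^{-1/2}\zeta_t)$ with $g_0=0$. This Gaussian vector has covariance $n^{-1}\sum_{k=1}^t(\lambda P)^{2k}$, so $\mathbb E|g_t|_2^2=\sum_{k=1}^tV_k$. Since $|\Theta(u)-g|\le|u-g|+g^2$,
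$$|u_t-g_t|_1\le\sum_{k<t}\lambda^{t-k}|g_k|_2^2.\tag{20}$$

Let $\tau\le t_\star$ satisfy $V_\tau=O(1)$. We have $V_0=1/n$, and $n^{-1/\tau}\le\lambda^{-1.8}$ for large $n$. Hölder's inequality over the eigenvalues of $P$ gives $V_{\tau-j}\le V_0^{j/\tau}V_\tau^{1-j/\tau}\lesssim\lambda^{-1.8j}$. Together with (20), this yields
$$\mathbb E|g_{\tau-j}|_2^2\lesssim\lambda^{-1.8j},\qquad\mathbb E|u_{\tau-j}-g_{\tau-j}|_1\lesssim\lambda^{-1.8j}.\tag{21}$$

We may take $\tau=t_\star$ when $\chi_n$ is bounded. We may always take $\tau=\varsigma$. Indeed, $V_{t+1}\le\lambda^2V_t$ and $V_{t_\star}\ge1+\chi_n$ imply
$$\varsigma\le t_\star,\qquad V_\varsigma\le\lambda^2,\qquad V_{\varsigma-j}\ge\lambda^{-2j},\qquad1+\chi_n\le\lambda^{2(t_\star-\varsigma+1)}.\tag{22}$$

**No early recovery.** The average $\overline{\Theta(u_t)}$ is an odd function of $\zeta$. Since $0\le\Theta'\le1$ and $P$ is doubly stochastic, its derivative with respect to $\zeta_{k,b}$ lies in $[0,\lambda^{t-k}/(N\sqrt n)]$. The Gaussian Poincaré inequality gives
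$$\mathbb E\big(\overline{\Theta(u_t)}\big)^2\lesssim\frac{\lambda^{2t}}{nN}\lesssim\lambda^{2(t-t_\star)}.$$
Summing over $t\le t_\star-s$ proves the first assertion, uniformly in $s$.

**Fast mixing.** Let $V_k^\perp=\lambda^{2k}(\operatorname{tr}P^{2k}-1)/(nN)$. Then $\mathbb E|g_t-\bar g_t|_2^2=\sum_{k=1}^tV_k^\perp$. Hölder's inequality gives
$$V^\perp_{t_\star-j}\le\lambda^{-1.8j}(\lambda^2\chi_n)^{1-j/t_\star},$$
so $\chi_n\to0$ implies $\sum_{k\le t_\star}V_k^\perp\to0$.

Fix $j$ and $s$, and put $y=\bar g_{t_\star-j}$. By (21), $\mathbb E|u_{t_\star-j}-y|_1\le C\lambda^{-1.8j}+o(1)$. Running $j+s$ further steps,
$$\mathbb E|u_{t_\star+s}-S^{j+s}(y)|_1\le C\lambda^{s-0.8j}+o(1).$$
The variable $y$ is Gaussian with variance at least $\lambda^{-2j}$, so $\mathbb P(|y|<\gamma\lambda^{-j})\le\gamma$. By Lemma 1(b),
$$\limsup_n\mathbb E|R_{t_\star+s}-\mu^\star|\le C\lambda^{s-0.8j}+C_\gamma q^s+\gamma.$$
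Let $j\to\infty$, then $s\to\infty$, and then $\gamma\to0$. This proves the second assertion.

#### 3.3.2 Freezing of the signs

For the rest of Section 3.3, $P$ is transitive and pinned. Choose $\theta_0\in(0,\theta)$ such that $H(y)\ge y+c$ on $[\theta_0,\theta']$. We say that site $a$ *commits* when $|\alpha_{t,a}|$ first reaches $\theta_0$.

If $\alpha_{t,a}\ge0$, then (16) gives $\alpha_{t+1,a}\ge H(\alpha_{t,a})-C\varepsilon$, whatever happens at the other sites. The symmetric bound holds for negative values. A committed site therefore keeps its sign, and keeps $|\alpha_{t,a}|\ge\theta_0$, until time $Q$. After a bounded number of steps it satisfies $|\alpha_{t,a}|\ge\theta'$ from then on. On the event of Theorem 4, any site with $|u_{t,a}|>\theta$ at some $t\le4t_\star/3$ has committed by time $t$.

**Lemma 5.** *For each site $a$, let $\mathcal A_s$ be the event that $|u_{t,a}|\le\theta$ for all $t\le\varsigma+s$. Then $\lim_{s\to\infty}\limsup_n\mathbb P(\mathcal A_s)=0$.*

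*Proof.* Fix $j$ and $\gamma>0$. Let $t_0=\varsigma-j$, and let $\sigma$ be the standard deviation of $g_{t_0,a}$. By transitivity and (22), $\sigma\ge\lambda^{-j}$. By transitivity and (21), the event
$$\mathcal B=\{|u_{t_0,a}-g_{t_0,a}|\le\gamma\sigma\}$$
has probability at least $1-C\lambda^{-0.8j}/\gamma$.

The variable $X=g_{t_0,a}/\sigma$ is the coordinate of $\zeta$ along a unit vector with nonnegative entries, supported on times before $t_0$. Condition on all orthogonal coordinates. Every $u_{t,b}$ is then a nondecreasing function of $X$.

Suppose that two values $X<X'$ both lead to $\mathcal A_s\cap\mathcal B$. At site $a$ and time $t_0$, the two solutions differ by at least $(X'-X-2\gamma)\sigma$. The other sites contribute nonnegatively to the difference. So each further step multiplies it by at least $\kappa_1=\lambda p\min_{[0,\theta]}\Theta'>1$. At time $\varsigma+s$ it is at most $2\theta$, whence
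$$X'-X\le2\gamma+2\theta\lambda^j\kappa_1^{-s}.$$
Since $X$ has density at most $1$,
$$\mathbb P(\mathcal A_s)\le2\gamma+2\theta\lambda^j\kappa_1^{-s}+C\lambda^{-0.8j}/\gamma.$$
Let $s\to\infty$, then $j\to\infty$, and then $\gamma\to0$. ∎

**Slow mixing.** Fix $\gamma>0$. By Lemma 5, we can choose $s$ so that the fraction $f$ of sites not committed by time $\varsigma+s$ satisfies $\mathbb Ef\le\gamma$ for large $n$. From time $t_1=\varsigma+s+C$ on, each of the other sites stays in one of the intervals $\pm[\theta',\lambda]$. On these intervals $\lambda\Theta'\le\kappa_2<1$.

Put $\Delta(t,t')=|\Theta(\alpha_t)-\Theta(\alpha_{t'})|_1$. For $t,t'\ge t_1$, (16) gives
$$\Delta(t+1,t'+1)\le\kappa_2\Delta(t,t')+2f+C\varepsilon.$$
Hence, for every fixed $k$ and all $t_1+k\le t\le Q$,
$$R_t\le R_{t_1+k}+2\kappa_2^k+Cf+C\varepsilon.$$
If $\chi_n\to\infty$, then $t_\star-\varsigma\to\infty$ by (22). The first assertion of the theorem then gives $\mathbb E\max_{t\le t_1+k}R_t\to0$. Thus $\limsup_n\mathbb E\max_{t\le Q}R_t\le2\kappa_2^k+C\gamma$. As $k$ and $\gamma$ are arbitrary, the third assertion follows.

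#### 3.3.3 The intermediate regime (Proof of sharpness)

By passing to subsequences and using the previous result, we may assume that $c\le\chi_n\le C$. Then (21) holds with $\tau=t_\star$. We show that, with probability bounded below, a positive fraction of the sites commits to each sign.

Let $X=N^{-1/2}\sum_a\zeta_{0,a}$, and let $\zeta^\perp$ denote the orthogonal coordinates of $\zeta$. For $t\ge1$ we have $g_t=g_t^\perp+b_tX$, where $g_t^\perp$ depends only on $\zeta^\perp$ and $b_t=\lambda^t/\sqrt{nN}\asymp\lambda^{t-t_\star}$. By (20) and (21), there are functions $E_t\ge0$ of $\zeta^\perp$ such that
$$|u_t-g_t|_1\le E_t+C(b_tX)^2,\qquad\mathbb EE_{t_\star-j}\lesssim\lambda^{-1.8j},\qquad\mathbb E|g^\perp_{t_\star-j}|_1\lesssim\lambda^{-0.9j}.\tag{23}$$
For a constant $s\ge0$ chosen below, and for fixed $\zeta^\perp$, define
$$A^\pm(X)=\max_{t\le t_\star+s}|(\pm u_t-\theta)_+|_1.$$
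These functions are $C\lambda^s$-Lipschitz in $X$.

*Step 1: a large $X$ forces its sign.* Fix a small $y_0>0$. For a large constant $K$, set $X=K$ and choose $t$ with $b_tK\in[y_0,\lambda y_0)$. As $K\to\infty$, we have $t_\star-t\to\infty$. By (23), $|u_t-b_tK|_1\le Cy_0^2$ with probability tending to one in this limit.

By Lemma 1(b), there is $i$ with $\lambda^i\le C/y_0$ and $S^i(b_tK)\ge(\alpha^\star+\theta)/2$. Note that $\theta<\alpha^\star$ by (6). After these $i$ steps, the error is at most $Cy_0+o(1)$. So we can fix $y_0$, and then $K$, such that with probability at least $0.99$,
$$A^+(K)\ge(\alpha^\star-\theta)/4\quad\text{and}\quad A^-(-K)\ge(\alpha^\star-\theta)/4.\tag{24}$$

*Step 2: no value of $X$ keeps all sites undecided.* The vector $f=g_{t_\star-j}-\bar g_{t_\star-j}$ does not depend on $X$. Its entries are centered Gaussians with a common variance of at least $V^\perp_{t_\star-j}\ge\lambda^{-2j}\chi_n$. By the Paley–Zygmund inequality, $|f|_1\ge c\lambda^{-j}$ with probability at least $1/7$. Also $|g_{t_\star-j}|_1\ge|f|_1/2$.

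Fix $j$ large. By (23), with probability at least $1/10$, we have (24) together with
$$|u_{t_\star-j}|_1\ge c\lambda^{-j}\quad\text{for all }X\in[-K,K].$$
Now $|Pw|_1\ge(2p-1)|w|_1$ for every $w$, and $|\Theta(y)|\ge\min\{|y|,\theta\}\Theta(\theta)/\theta$. Consequently, for $t_\star-j\le t<t_\star+s$,
$$|u_{t+1}|_1\ge\kappa_3\big(|u_t|_1-A^+-A^-\big)-o(1),\qquad\kappa_3=\frac{\lambda(2p-1)\Theta(\theta)}{\theta}\ge\frac{H(\theta)}\theta>1.$$
If $A^++A^-$ were below a small enough constant $\gamma=\gamma(j)$, then $|u_t|_1$ would grow geometrically. For a large constant $s$, this contradicts $|u_t|_\infty\le\lambda+o(1)$. Hence $A^++A^-\ge\gamma$ on $[-K,K]$.

*Step 3: conclusion.* The closed sets $\{A^+\ge\gamma/2\}$ and $\{A^-\ge\gamma/2\}$ cover $[-K,K]$. Both are nonempty by (24), so they intersect. By the Lipschitz bound, $\min\{A^+,A^-\}\ge\gamma/4$ on a subinterval whose length is bounded below. Since $X$ is independent of $\zeta^\perp$, it falls in this interval with probability bounded below.

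On that event, a fraction at least $c$ of the sites commits to each sign. A site that commits to the negative sign has $\alpha_{t,a}<\theta_0$ for all $t\le Q$. By (16), every site has $\alpha_{t,a}\le\alpha^\star+C\varepsilon$. Therefore $\bar\mu_t\le\mu^\star-c'$ for all $t\le Q$. The same argument gives $\bar\mu_t\ge-\mu^\star+c'$. This completes the proof of Theorem 1. ∎

### 3.4 Domain formation on the torus (Proof of Theorem 3)

Case (b) uses the following deterministic lemma, proved in Section A.4.

**Lemma 6.** *Let $P$ be the walk of Theorem 3 on a cycle of length greater than $10D$, and let $c_1>0$. Suppose that, at all sites and all times in $[t_1,T]$,*
$$\alpha_{t+1}\ge\lambda P\Theta(\alpha_t)-e^{-c_1D},\qquad\alpha_t\ge-\alpha^\star-e^{-c_1D}.$$
*Suppose also that $\alpha_{t_1}\ge\alpha^\star-e^{-c_1D}$ on $[-4D,4D]$. Then there is $c=c(\lambda,p,c_1)>0$ such that, as $D\to\infty$, we have $\Theta(\alpha_{t,0})\ge\mu^\star-o(1)$ uniformly for $t_1\le t\le\min\{T,t_1+e^{cD}\}$.*

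**The Gaussian field.** For $1\le k\lesssim L^2$ we have $P^k(a,a)\asymp k^{-d/2}$. Hence $\varsigma=(1+o(1))\log n/(2\log\lambda)$. Put
$$j=\Big\lceil\frac{2d\log\log n}{\log\lambda}\Big\rceil,\qquad t_0=\varsigma-j,\qquad\sigma_a=\operatorname{sign}g_{t_0,a}.$$
Let $\sigma\ge\lambda^{-j}$ be the common standard deviation of the $g_{t_0,a}$.

In the covariance $n^{-1}\sum_{k\le t_0}\lambda^{2k}P^{2k}(a,b)$, the terms with $k\le t_0-\sqrt{t_0}$ are negligible. For the remaining $k$, each coordinate of the walk has variance $2k(1-p)/d=(1+o(1))r_n^2$ after $2k$ steps. By the local central limit theorem, the correlation function of $g_{t_0}$ at scale $r_n$ converges to that of $X_\ell$. This proves the assertion on the sign pattern.

For neighbours $a$ and $b$,
$$(1-p)\big(P^{2k}(a,a)-P^{2k}(a,b)\big)=\big(P^{2k}(I-P)\big)(a,a)\le k^{-1}P^k(a,a)\lesssim k^{-1}P^{2k}(a,a).$$
By the triangle inequality in $L^2$, it follows that for all sites $b$ and $b'$,
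$$\mathbb E(g_{t_0,b}-g_{t_0,b'})^2\lesssim\sigma^2\operatorname{dist}(b,b')^2/r_n^2.\tag{25}$$

**Formation of a domain.** Choose an integer $D$ with $j\le D=o(r_n)$. In case (a) require also $D\ge T_n-\varsigma$, and in case (b) require $D/\log T_n\to\infty$. Let $B$ be the ball of radius $10D$ around $a$.

By (25) and Dudley's inequality, $\mathbb E\max_{b\in B}|g_{t_0,b}-g_{t_0,a}|\lesssim\sigma D/r_n=o(\sigma)$. By (21), $\mathbb E\max_{b\in B}|u_{t_0,b}-g_{t_0,b}|\lesssim|B|\lambda^{-1.8j}=o(\sigma)$. Fix $\gamma>0$. By Theorem 4, with probability at least $1-2\gamma-o(1)$,
$$\sigma_a\alpha_{t_0,b}\ge\gamma\lambda^{-j}\qquad\text{for all }b\in B.$$
Now use (16) to compare $\alpha_t$ with the scalar iteration $S$, on balls whose radius shrinks by one at each step. The accumulated error is at most $C\varepsilon\lambda^{3D}\le n^{-2/5}$. Lemma 1(b) gives
$$\sigma_a\alpha_{\varsigma+k,b}\ge\alpha^\star-C_\gamma q^k-n^{-2/5}\qquad\text{for }1\le k\le2D,\ \operatorname{dist}(a,b)\le7D.\tag{26}$$
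The matching upper bound is in (16). This proves local recovery up to time $\varsigma+2D$, which covers case (a).

**Persistence.** In case (b), (16) and (26) allow us to apply Lemma 6 to $\sigma_a\alpha_t$ with $t_1=\varsigma+D$. Since $e^{cD}\ge T_n$, local recovery holds up to time $T_n$.

In case (c), every site within distance $7D$ of $a$ has committed to the sign $\sigma_a$ by time $\varsigma+D$. For $t\ge\varsigma+2D$, repeat the scalar comparison from time $t-D$ with initial value $\theta_0$. It gives $\sigma_a\alpha_{t,a}\ge\alpha^\star-o(1)$. As $\gamma$ is arbitrary, local recovery holds in all three cases.

**The global correlation.** Averaging over sites gives $\mathbb E\max_{\varsigma+s_n\le t\le T_n}|R_t-\mu^\star|\bar\sigma||\to0$, where $\bar\sigma$ is the average of the signs $\sigma_a$.

If $\ell<\infty$, the finite-dimensional convergence and bounded convergence show that every moment of $\bar\sigma$ converges to that of $\ell^{-d}\int_{[0,\ell]^d}\operatorname{sign}X_\ell$. This gives the stated limit law.

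If $\ell=\infty$, the correlation of $g_{t_0}$ at two uniformly chosen sites tends to zero, so $\mathbb E\bar\sigma^2\to0$. Moreover $1+\chi_n\gtrsim L^dt_\star^{-d/2}\to\infty$, so $t_\star-\varsigma\to\infty$. We may decrease $s_n$ so that $s_n\le(t_\star-\varsigma)/2$. The times $t\le\varsigma+s_n$ are then covered by the first assertion of Theorem 1. ∎

## 4 Discussions

In the homogeneous model, the early iterations of AMP act as a power method, and this is why a separate spectral step is unnecessary. On a network, the nonlinearity stops this power method after $\varsigma$ steps, whether or not it has converged. A larger $\lambda$ stops it sooner. On pinned networks, the signs present at that moment are then frozen.

Our results concern the denoiser (3), a fixed $\lambda$, and at most $n^{1/100}$ sites and iterations. We have not optimized this exponent. For $N=1$, Li, Fan and Wei (2023) allow $\lambda\to1$ and a longer horizon. We use $\mu^\star$ as the accuracy of spectrally initialized AMP, and do not prove that it is Bayes-optimal when $N$ grows.

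The main open case is that of unpinned networks. On tori of dimension $d\ge2$ with $\lambda$ near $1$, recursion (9) resembles a discretized Allen–Cahn equation. We conjecture that the domain boundaries of Theorem 3 then move by mean curvature, as in Hairer et al. (2023). For synchronization over the circle, one may expect vortices in place of domain boundaries.

## A Proof of auxiliary lemmas

### A.1 Proof of Lemmas 1 and 2

The variable $|s+\sqrt sZ|=\sqrt s\,|\sqrt s+Z|$ is stochastically increasing in $s$. By (10), $F'$ is therefore positive and strictly decreasing, with $F'(0)=1$. Thus $sF'(s)<F(s)\le s$ for $s>0$. The claims about $\Theta'$ follow from the formula $\Theta'(y)=|y|F'(y^2)/\sqrt{F(y^2)}$.

The quantity $1-F(s)$ is a minimum mean squared error, and comparison with the best linear estimator gives $F(s)\ge s/(1+s)$. Hence $y/\sqrt{1+y^2}\le\Theta(y)\le y$ for $y\ge0$. This proves Lemma 1(a).

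For part (b), put $y_i=S^i(y)$, and choose $y^\circ\in(0,\alpha^\star)$ small. While $y_i\le y^\circ$, we have $y_{i+1}\ge\lambda y_i(1-y_i)\ge\sqrt\lambda\,y_i$. The product of the factors $1-y_i$ over these steps is therefore at least $1/2$. Once above $y^\circ$, the sequence stays above it. So $y_j\ge\min\{\gamma/2,y^\circ\}$. All later iterates lie in a compact subset of $(0,\lambda]$, from which convergence to $\alpha^\star$ is uniformly geometric.

We turn to Lemma 2. Given $\lambda$, Lemma 1 provides $\theta<\theta'<\alpha^\star$ with $\lambda\Theta'>1$ on $[0,\theta]$ and $\lambda\Theta'<1$ on $[\theta',\infty)$. Then (6) holds at $p=1$, and hence for $p$ close to $1$.

Given $p>1/2$, choose $\theta$ with $c_0=p\Theta(\theta)-(1-p)>0$, and let $\theta'=c_0\lambda/2$. The first two conditions in (6) hold for large $\lambda$. So does the third, since (10) gives $\Theta'(y)\le Ce^{-cy^2}$. ∎

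### A.2 Proof of Lemma 3

Let $\Pi_{k,a}$ be the orthogonal projection onto $\mathcal U_{k,a}$. With independent auxiliary vectors $\tilde\phi_k^{ab}\sim\mathcal N(0,I_n)$, define
$$\phi_k^{ab}=(I-\Pi_{k,a})G_{ab}z_{k,b}+\Pi_{k,a}\tilde\phi_k^{ab}.$$
Condition on $x_0$ and on all $G_{ab}z_{j,b}$ and $\tilde\phi_j^{ab}$ with $j<k$. This determines the vectors $z_{k,a}$. By Gaussian conditioning, the restrictions of the $G_{ab}$ to $\mathcal U_{k-1,a}^\perp\times\mathcal U_{k-1,b}^\perp$ are distributed as those of fresh copies.

In bases adapted to the $z_{k,a}$, the vectors $(I-\Pi_{k,a})G_{ab}z_{k,b}$ for different ordered pairs $(a,b)$ use disjoint sets of independent entries. Hence the $\phi_k^{ab}$ are conditionally i.i.d. standard Gaussian. The mapping property holds by construction.

Now consider
$$\langle z_{j,a},G_{ab}z_{k,b}\rangle-\langle z_{j,a},\phi_k^{ab}\rangle-\langle\phi_j^{ba},z_{k,b}\rangle.$$
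If $j>k$, the first two terms cancel and the third is $\mathcal N(0,1/n)$. The case $j<k$ is symmetric. If $j=k$, each term is a centered Gaussian of variance at most $2/n$. With probability $1-O(n^{-10})$, all these quantities are $O(\sqrt{\log n/n})$. They form a matrix with at most $Q+1$ rows and columns, whose operator norm is thus at most $Q^2n^{-1/2}$. ∎

### A.3 Proof of Lemma 4

The probability that $\Gamma$ has length greater than $3Q$ is at most $e^{-cQ^2}$. Restricting each $\Psi$ to the ball of radius $3Q$ therefore changes its mean negligibly. On this ball, $|\Psi|\le CQ^3$, and $\Psi$ is $CQ^6$-Lipschitz in its parameters.

There are $O(Q^2)$ parameters, so a $1/n$-net has at most $e^{CQ^2\log n}$ points. Hoeffding's inequality and a union bound over the net and the sites give a uniform deviation of $O(Q^4\sqrt{\log n/n}+Q^6/n)=o(\delta)$. ∎

### A.4 Proof of Lemma 6

For $y\in(-1,1)$, let $U(y)=\int_{\mu^\star}^y(\Theta^{-1}(s)-\lambda s)\,ds$. By Lemma 1, $U$ is even and nonnegative, and $U(y)\ge c(\mu^\star-y)^2$ on $[0,\mu^\star]$. Define the energy of a sequence $f$ by
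$$\mathcal E(f)=\sum_iU(f_i)+\frac{\lambda(1-p)}4\sum_i(f_{i+1}-f_i)^2.$$
Let $e_0$ be the infimum of the energies of finite sequences leading from $-\mu^\star$ to $\mu^\star$. A jump from $y\in[0,\mu^\star]$ directly to $\mu^\star$ costs at most $C_0U(y)$. Put $q_0=C_0/(1+C_0)$.

*A lower bound.* Consider a sequence that starts at $-\mu^\star$ and whose last $D$ values lie in $[0,\mu^\star]$. Let $A_i$ be its energy up to and including the $i$-th of these values. Jumping to $\mu^\star$ from there shows that $e_0\le A_i+C_0(A_i-A_{i-1})$. Equivalently, $e_0-A_i\le q_0(e_0-A_{i-1})$. So the sequence has energy at least $e_0-Cq_0^D$.

*A short, nearly optimal transition.* Take a minimizer among sequences of a given large length leading from $-\mu^\star$ to $\mu^\star$. Clipping to $[-\mu^\star,\mu^\star]$ and sorting do not increase the energy, so we may take it nondecreasing. Index it so that $f_{-1}<0\le f_0$, and extend it by constants.

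Let $J_i$ be the energy of the sites and edges to the right of site $i$. For $i\ge0$, minimality gives $J_i\le C_0U(f_i)\le C_0(J_{i-1}-J_i)$. Hence $J_i\le Cq_0^i$, and jumping to $\mu^\star$ after site $i$ costs at most $Cq_0^i$. The same holds on the left. Taking the length large enough, we obtain a transition with at most $2D$ steps and energy at most $e_0+Cq_0^D$.

*The comparison solution.* Let $f^0$ equal $\mu^\star$ on $[-2D,2D]$ and $-\mu^\star$ outside $I=[-4D,4D]$, with two such transitions in between. Put $e=(\lambda+1)e^{-c_1D}$, and define
$$f^{s+1}=\Theta(\lambda Pf^s-e)\ \text{ on }I,\qquad f^{s+1}=-\mu^\star\ \text{ outside }I.$$
Induction gives $f^s\le\mu^\star$ and $\Theta(\alpha_{t_1+s})\ge f^s-e^{-c_1D}$.

As a function of the values on $I$, the quantity $\mathcal E(f)+e\sum_{i\in I}f_i$ equals, up to a constant,
$$\sum_{i\in I}\Big(\int_0^{f_i}\Theta^{-1}(s)\,ds+ef_i\Big)-\frac\lambda2f^\top Pf.$$
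The first part is $1$-strongly convex. The second is concave, because $p\ge1/2$. The update $f^{s+1}$ minimizes the function obtained by linearizing the concave part at $f^s$. Each step therefore lowers the displayed quantity by at least $\frac12d_s^2$, where $d_s$ is the Euclidean length of $f^{s+1}-f^s$.

Whenever $f^s\ge0$ on $[-D,D]$, the lower bound applied to both halves gives $\mathcal E(f^s)\ge2e_0-Cq_0^D$. For a suitable $c>0$, it follows that
$$\sum_{r<s}d_r^2\le C(q_0^D+De)\le e^{-3cD}.$$
Also $d_s\le\lambda d_{s-1}$. So if $1\le s\le e^{cD}$, the Euclidean distance from $f^{s+1}$ to $f^0$ is at most $(\sqrt s+\lambda)e^{-3cD/2}=o(1)$.

Directly from its definition, $f^1=\mu^\star-o(1)$ on $[-D,D]$. By induction, the same holds for all $f^s$ with $s\le e^{cD}$. The comparison with $\Theta(\alpha_t)$ finishes the proof. ∎

## B Proof of Theorem 2 and Corollary 1

### B.1 Proof of Theorem 2

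We approximate $\hat v$ by an auxiliary AMP run, a device used by Mondelli and Venkataramanan (2021) and Li and Wei (2022). In this section, norms and inner products on $\mathbb R^{nN}$ are normalized by $nN$, and all statements hold with probability tending to one.

Let $W=(\sqrt{P_{ab}}G_{ab})$. We use the following bound of Bandeira and van Handel (2016). Consider an $m\times m$ symmetric matrix with independent centered Gaussian entries, whose variances are at most $\sigma_*^2$ and sum to at most $\sigma^2$ in each row. For every $\gamma>0$, its expected norm is at most $(2+\gamma)\sigma+C_\gamma\sigma_*\sqrt{\log m}$. With Gaussian concentration, this gives $\|W\|_{\rm op}\le2+o(1)$.

**An approximate eigenvector.** Put $\alpha^\circ=\sqrt{\lambda^2-1}$, $z_0=\lambda+1/\lambda$ and $k=\lceil\log^2n\rceil$. Start the auxiliary run from $x_0=\alpha^\circ v+h_0$. Use $\pi=0$ at times $t<k$, and rule (3) afterwards.

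The map $y\mapsto\lambda y/\sqrt{1+y^2}$ fixes $\alpha^\circ$, with slope $\lambda^{-2}$ there. By Remark 1, $\alpha_{t,a}=\alpha^\circ+O(\varepsilon)$ and $\|x_{t,a}\|=\lambda+O(\varepsilon)$ for $t\le k$. Hence
$$x_{t+1}=\alpha^\circ v+\lambda^{-1}Wx_t-\lambda^{-2}x_{t-1}+O(\varepsilon),\qquad1\le t<k.$$
The fundamental solution of this recursion is $\lambda^{-j}U_j(W/2)$, where $U_j$ is the Chebyshev polynomial of the second kind. Its norm is at most $C\lambda^{-j/2}$. Therefore $x_{k-2}$, $x_{k-1}$ and $x_k$ are all within $O(\varepsilon)$ of
$$x^\circ=\lambda\alpha^\circ(z_0-W)^{-1}v.$$
Substituting into (4), and using $\langle v,x_k\rangle=\alpha^\circ+O(\varepsilon)$, we obtain
$$Mx^\circ=z_0x^\circ+O(\varepsilon),\qquad\|x^\circ\|=\lambda+O(\varepsilon),\qquad\lambda\langle v,(z_0-W)^{-1}v\rangle=1+O(\varepsilon).\tag{27}$$

**The eigengap.** Write $M=W+\lambda BPB^\top$, where column $a$ of $B$ is $v_a/\sqrt n$, placed at site $a$. We have $(z_0-W)^{-1}=f(W)$ for a fixed bounded Lipschitz function $f$. The law of $W$ is invariant under sign changes and under a transitive group of permutations. So $\mathbb Ef(W)$ is a multiple of the identity.

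Each entry of $B^\top f(W)B$ is an $O(n^{-1/2})$-Lipschitz function of the underlying standard Gaussians. Concentration and (27) give
$$\|\lambda B^\top(z_0-W)^{-1}B-I\|_{\rm op}=O(\varepsilon).$$

Let $P_+$ be the positive semidefinite part of $P$, and put $\Delta=\min\{1,\operatorname{gap}(P)\}$. For $z>\|W\|_{\rm op}$, the number of eigenvalues of $M$ above $z$ is at most the number of eigenvalues above $1$ of
$$\lambda P_+^{1/2}B^\top(z-W)^{-1}BP_+^{1/2}.$$
At $z=z_0-c\Delta$ with $c$ small, the second eigenvalue of this matrix is at most $(1+C\varepsilon+Cc\Delta)(1-\Delta)<1$. So $M$ has at most one eigenvalue above $z_0-c\Delta$. By (27), for a suitable choice of the sign of $\hat v$,
$$\|x_k-\lambda\hat v\|+\|m_{k-1}-\hat v\|\lesssim\varepsilon/\Delta\le n^{-0.3}.$$

**The remaining iterations.** For fixed $t$, the auxiliary run has $\alpha_{k+t,a}=S^t(\alpha^\circ)+O(\lambda^t\varepsilon)$ at every site. Along it, $\pi$ and $\|\tanh(\pi x)\|$ are bounded above and away from zero. The maps $x_a\mapsto m_a$ and $x_a\mapsto\omega_a$ are therefore Lipschitz on neighbourhoods of constant radius.

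A global perturbation of size $O(n^{-0.3})$ is $o(1)$ at every site, and $\|M\|_{\rm op}=O(1)$. So for any fixed number of steps, the spectral run stays within $O(n^{-0.3})$ of the auxiliary run shifted by $k$. This gives $R_t\to\Theta(S^t(\alpha^\circ))$, and Lemma 1(b) completes the proof. ∎

### B.2 Proof of Corollary 1

All eigenvalues of $P$ other than the top one lie in $[0,\rho]$. Hence $\operatorname{gap}(P)\ge1-\rho$ and $\chi_n\le N\rho^{2t_\star}$.

In the first example, $\chi_n=(N-1)\rho^{2t_\star}$. In the second, $P^{2t}(a,a)$ is at least the return probability of the lazy walk on the $k$-regular tree, which is $\rho^{2t}e^{-o(t)}$ (Kesten, 1959). In both cases $1+\chi_n\ge N\rho^{2t_\star}n^{-o(1)}$.

Finally,
$$N\rho^{2t_\star}=n^{\nu-(1+\nu)\log(1/\rho)/\log\lambda+o(1)}.$$
So $\chi_n\to0$ for $\lambda<\lambda_c$, and $\chi_n\to\infty$ for $\lambda>\lambda_c$. As $\nu\to0$ we have $\lambda_c\to\infty$. By Lemma 2, the network is therefore pinned for all $\lambda>\lambda_c$ once $\nu$ is small. Theorems 1 and 2 give the result. ∎
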